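# A DIRECT PROOF OF DUALITY FOR QUASICONVEX MAXIMISATION

Claude

*Autonomous unpublished manuscript*

The duality theorem of Rubinov and Şimşek gives the value of the problem dual to a quasiconvex maximisation problem whose value function is strictly increasing. We prove it from the definitions, by separating one point from one level set. The objective is assumed quasiconvex, lower semicontinuous, nonnegative and zero at the origin; the constraint function need only be nonnegative. We also show that the accompanying optimality criterion for a continuous objective is false as printed. We prove it under a radial condition on the constraint and, for the conjugate defined by closed half-spaces, without that condition.

**1.** Let $X$ be a real Hausdorff locally convex space with topological dual $X'$. For $q:X\to[0,+\infty]$ put
$$S_c(q)=\{x: q(x)\leqslant c\},\qquad T_c(q)=\{x:q(x)<c\}.$$
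Following [**3**], we write $Q(X)$ for the class of those $q$ for which $q(0)=0$ and every $S_c(q)$ is closed and convex. We use the conventions $1/0=+\infty$, $1/(+\infty)=0$ and $\sup\emptyset=0$.

Our aim is a simpler proof of the main result of Rubinov and Şimşek, the duality theorem [**3**, Theorem 2.4]. Theorem 3.1 below contains it in full. The proof uses no polars, no description of the level sets of a conjugate function and no second conjugate. We then turn to the other theorem of that paper, the optimality criterion [**3**, Theorem 2.6]. It cannot be proved as stated, because its necessity part is false (Example 3.4). Theorem 3.5 gives two corrected forms.

**2.** We need one definition and one textbook fact.

DEFINITION 2.1: The **conjugate** of $q:X\to[0,+\infty]$, in the sense of [**3**], is
$$q^*(\ell)=\sup\left\{\frac1{q(x)}:\ \ell(x)>1\right\},\qquad \ell\in X'.$$

We write $q^\sharp(\ell)$ for the same supremum taken over $\ell(x)\geqslant1$. Apart from an increasing change of scale and the convention at $\ell=0$, this is the earlier quasiconjugate of Thach [**6**, **7**]. It appears only in Theorem 3.5(iii).

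The textbook fact is the separation theorem [**4**, Theorem 3.4]. *Let $C\subset X$ be convex, $0\in C$ and $x\notin C$.*

(H1) *If $C$ is closed, there is $\ell\in X'$ with $\ell<1$ on $C$ and $\ell(x)>1$.*

(H2) *If $C$ is open, there is $\ell\in X'$ with $\ell<1$ on $C$ and $\ell(x)=1$.*

In both cases the separating level is positive because $0\in C$, and it has been scaled to $1$. No other result is quoted in our proofs.

**3.** Let $f\in Q(X)$, let $g:X\to[0,+\infty]$ be any function, and put
$$\varphi(t)=\sup\{f(x):g(x)<t\},\qquad 0<t<+\infty .$$
Fix $c\in(0,+\infty)$ with $d=\varphi(c)<+\infty$. The primal and dual problems of [**3**] are
$$(P_c)\qquad \text{maximise } f(x)\ \text{ subject to } g(x)<c,$$
$$(D_{1/d})\qquad \text{maximise } g^*(\ell)\ \text{ subject to } f^*(\ell)<1/d .$$

**THEOREM 3.1.** *Let $f\in Q(X)$, $g:X\to[0,+\infty]$, $0<c<+\infty$ and $d=\varphi(c)<+\infty$. Suppose that $\varphi(t)>d$ for all $t>c$, as is the case when $\varphi$ is strictly increasing. Then*
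$$\sup\{g^*(\ell): f^*(\ell)<1/d\}=\frac1c .$$

PROOF: Let $f^*(\ell)<1/d$. Every $x$ with $\ell(x)>1$ has $f(x)>d$, by the definition of $f^*$, and hence $g(x)\geqslant c$, by the definition of $d$. Thus $g^*(\ell)\leqslant 1/c$.

Now let $t>c$. Since $\varphi(t)>d$, there are a point $x$ and a number $e$ with $g(x)<t$ and $f(x)>e>d$. By (H1) there is $\ell\in X'$ with $\ell<1$ on $S_e(f)$ and $\ell(x)>1$. Then $f>e$ wherever $\ell\geqslant1$, so
$$f^*(\ell)\leqslant\frac1e<\frac1d,\qquad\text{while}\qquad g^*(\ell)\geqslant\frac1{g(x)}>\frac1t .$$
The supremum therefore exceeds $1/t$ for every $t>c$. ∎

The proof in [**3**] first expresses both kinds of level set of a conjugate through polars (Proposition 2.2 there). It then obtains the lower bound by contradiction, carrying an inclusion between level sets in $X'$ back to $X$, a step which tacitly uses the bipolar theorem. Here a nearly optimal functional is exhibited instead, so neither passage between level sets is needed. The hypothesis $g\in Q(X)$ of [**3**] is never used.

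The underlying ideas are not new. Describing the complement of a convex set by half-spaces is the basis of duality for reverse convex and convex maximisation problems; see Thach [**6**, **7**], Lemaire [**1**], Penot [**2**] and Singer [**5**]. Thach [**8**] already allows a nonconvex feasible set, and the exchange of objective and constraint occurs in Tuy's optimality criterion [**9**]. One could approach Theorem 3.1 through that theory, by dualising the minimisation of $g$ over $\{f>d\}$ and then relating this auxiliary problem to $(P_c)$. The proof above needs neither the auxiliary problem nor a prior duality theorem. We know of no published proof of this particular statement other than that in [**3**], and it is the only one with which we have made a step-by-step comparison.

The next two remarks, which are not used elsewhere, show that neither the hypothesis on $\varphi$ nor the appeal to separation can be removed.

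REMARK 3.2: The function $\varphi$ is nondecreasing, so if the hypothesis fails then $\varphi(t)=d$ for some $t>c$. The first paragraph of the proof, with $t$ in place of $c$, then bounds the dual value by $1/t<1/c$.

REMARK 3.3: The duality theorem, even in the form given in [**3**], implies (H1). Given a closed convex $C\ni0$ and $x\notin C$, choose a convex neighbourhood $U$ of $0$ with $x\notin \operatorname{cl}(C+U)$, and let $f$ be the Minkowski functional of $\operatorname{cl}(C+U)$. Then $f\leqslant1$ on $C$ and $a=f(x)\in(1,+\infty)$. Put $g(sx)=s$ for $s\geqslant0$, and $g=+\infty$ off this ray. Then $f,g\in Q(X)$ and $\varphi(t)=at$. With $c=1/a$ the theorem yields $\ell$ such that $f^*(\ell)<1<g^*(\ell)$. The first inequality gives $\ell\leqslant1$ on $C$. The second gives $\ell(sx)>1$ for some $s\in(0,1)$. So $s\ell$ is as required in (H1).

We now consider optimality. In the terminology of [**3**], a **solution** of $(P_c)$ is a point $\bar x$ with $g(\bar x)=c$ and $f(\bar x)=d$. In the same way, $\ell$ is a solution of $(D_{1/d})$ if $f^*(\ell)=1/d$ and $g^*(\ell)$ equals the dual value. Under the hypotheses of Theorem 3.1 this means
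$$f^*(\ell)=\frac1d,\qquad g^*(\ell)=\frac1c. \tag{1}$$
A functional $\ell\in X'$ is a **subgradient** of $q$ at $\bar x$ if $\ell(\bar x)=1$ and $q^*(\ell)q(\bar x)=1$.

Theorem 2.6 of [**3**] assumes that $f,g\in Q(X)$, $f$ is continuous, $\varphi$ is strictly increasing, $0<d<+\infty$ and $\operatorname{cl}T_d(f)=S_d(f)$. It asserts that $\bar x$ solves $(P_c)$ exactly when some common subgradient of $f$ and $g$ at $\bar x$ solves $(D_{1/d})$.

EXAMPLE 3.4: Let $X=\mathbb R$ and
$$f(x)=|x|,\qquad g(x)=\begin{cases}|x|&\text{if }x\leqslant1,\\ 2x&\text{if }x>1.\end{cases}$$
For $t\geqslant0$ the set $S_t(g)$ is a closed interval containing $0$, so $f,g\in Q(\mathbb R)$. Since $f\leqslant g$, with equality on the negative half-line, $\varphi(t)=t$. All the assumptions just listed hold with $c=d=1$, and $\bar x=1$ solves $(P_1)$. The only functional with $\ell(\bar x)=1$ is $\ell(x)=x$, and
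$$g^*(\ell)=\sup_{x>1}\frac1{2x}=\frac12 .$$
Hence $g$ has no subgradient at $\bar x$. Nor does $\ell$ solve the dual problem, whose value is $1$.

The faulty step in [**3**] is the claim, made after formula (2) there, that a functional supporting a strict level set is a subgradient. Support gives only $g^*(\ell)g(\bar x)\leqslant1$. To obtain equality we use the condition
$$\inf_{s>1}g(s\bar x)\leqslant g(\bar x). \tag{2}$$
It holds if $g$ is upper semicontinuous at $\bar x$, or finite and convex, or positively homogeneous. The assumption $\operatorname{cl}T_d(f)=S_d(f)$, on the other hand, can be dropped.

**THEOREM 3.5.** *Let $f\in Q(X)$ be continuous, let $g:X\to[0,+\infty]$, and let $\varphi$ be strictly increasing. Let $c$ and $d=\varphi(c)$ lie in $(0,+\infty)$, and let $\bar x\in X$.*

(i) *If a common subgradient of $f$ and $g$ at $\bar x$ solves $(D_{1/d})$, then $\bar x$ solves $(P_c)$.*

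(ii) *If $\bar x$ solves $(P_c)$ and satisfies* (2), *then some common subgradient of $f$ and $g$ at $\bar x$ solves $(D_{1/d})$.*

(iii) *If the dual problem and subgradients are defined with $q^\sharp$ in place of $q^*$, then* (i) *and* (ii) *hold without condition* (2).

PROOF: (i) By (1), the equalities $f^*(\ell)f(\bar x)=g^*(\ell)g(\bar x)=1$ say that $f(\bar x)=d$ and $g(\bar x)=c$.

(ii) The set $T_d(f)$ is open and convex, contains $0$ and omits $\bar x$. By (H2) there is $\ell\in X'$ with $\ell<1$ on $T_d(f)$ and $\ell(\bar x)=1$. If $g(x)<c$, then for any $t$ strictly between $g(x)$ and $c$ we have $f(x)\leqslant\varphi(t)<d$. Consequently
$$\ell(x)\geqslant1\ \Longrightarrow\ f(x)\geqslant d\ \Longrightarrow\ g(x)\geqslant c. \tag{3}$$
So $f^*(\ell)\leqslant1/d$ and $g^*(\ell)\leqslant1/c$. The points $s\bar x$ with $s>1$ lie in $\{\ell>1\}$, so the continuity of $f$ and condition (2) give the opposite inequalities. Thus (1) holds, and $\ell$ is both a dual solution and a common subgradient at $\bar x$.

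(iii) The proof of Theorem 3.1 applies to $q^\sharp$ on reading $\ell(x)\geqslant1$ for $\ell(x)>1$ in its first paragraph. Dual solutions are therefore again described by (1), with $\sharp$ for $*$, and (i) follows as before. For (ii), take the same $\ell$. The point $\bar x$ itself lies in $\{\ell\geqslant1\}$, so (3) gives $f^\sharp(\ell)=1/d$ and $g^\sharp(\ell)=1/c$ at once. ∎

When $X=\mathbb R$, condition (2) is also necessary for the conclusion of (ii), since $\ell(\bar x)=1$ makes $\{\ell>1\}$ the ray $\{s\bar x:s>1\}$.

Geometrically, (3) says that a solution of the maximisation problem minimises both $f$ and $g$ over one closed half-space. Its boundary is the common supporting hyperplane described in [**3**]. Thach's conjugate takes the values on this hyperplane into account, whereas $q^*$ ignores them. This makes no difference to the dual value in Theorem 3.1, but it can change the set of dual solutions when $g$ jumps across the hyperplane.
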